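# HOW MUCH MEMORY DOES IN-CONTEXT LEARNING NEED: A NEARLY TIGHT TRADEOFF ON THE HIDDEN FACTOR TASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the hidden factor task of Fu et al. (2023), an input has $m$ factors with $q$ equally likely values each. One unknown factor determines the label through a randomly shuffled map. Fu et al. construct a small linear-attention Transformer for this task and conclude that in-context learning is easy once the representation is perfect. We ask how small any such model can be.

We prove that a model which reads the context once and keeps $S$ bits needs $\Omega(mq/(S\log^8(mq)))$ examples to beat chance by a constant, at finding the factor or at predicting a label. This holds with a perfect representation and unlimited computation. With any fixed positive rate of label noise, the logarithms disappear. For noise rates at most $1/10$, a recurrent learner matches the bound. Up to logarithms, the optimal context length is $\sqrt q+mq/S$ for finding the factor when $S\gtrsim\log(mq)$, and $q+mq/S$ for prediction when also $S\gtrsim q\log q$. The lower bound fails if the label map is fixed or the context can be read twice. Our proof plants all factors simultaneously and repairs the examples so that the model sees pure noise.

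## 1 INTRODUCTION

A model that learns in context must keep something from the examples it has read. Recurrent networks, linear attention and Transformers with a bounded cache all keep a state of limited size. Many limits of such models are proved through recall tasks, where the state is large because many answers must be remembered (Arora et al., 2024a; Jelassi et al., 2024).

Fu et al. (2023) propose a task with a different difficulty: the model must first discover which factor of an image the labels refer to. Assuming a perfect in-weights component, their Proposition 3.3 treats the task with three further layers of linear attention, $m$ heads and hidden size $O(mq+L)$, where $L$ is the context length. The construction finds the factor by matching the pattern of repeated values against the pattern of repeated labels.

The answer to this search takes only $\log_2 m$ bits to write down. So we ask: *how much state does the search need, and can a longer context replace it?* There are two obstacles. The model has $m$ candidates to watch, and a stored example becomes useful only when its label returns, about $q$ steps later. **We show that these two costs multiply.**

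### 1.1 Main conclusions

(i) Even with a perfect in-weights component, every successful one-pass model satisfies $SL=\tilde\Omega(mq)$. (ii) Above the minimal state sizes stated in the abstract, this tradeoff is attained up to logarithms until the context reaches its statistical minimum. (iii) To find the factor at that minimum, a model needs a state as large as the whole context, up to logarithms.

### 1.2 Contributions

- We prove a lower bound for all $m,q,S,L$. It limits every finite-precision improvement of the linear-attention construction of Fu et al.
- We give a matching learner. Under fixed label noise, the bounds agree up to constants over a wide parameter range.
- We introduce a simulation argument specific to one pass. No argument that also applies to two passes can prove our bound.

## 2 PROBLEM DESIGN

This section describes the data, the models and the scores. Throughout, $m,q\ge2$ (these are $n_e,n_v$ in Fu et al.), $S,L\ge1$, and $\Lambda=\lceil\log_2(mq)\rceil$. A tilde hides powers of $\Lambda$. The letters $c,c_0,c_1,\dots$ denote absolute constants.

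### 2.1 Dataset Construction

For each sequence, draw a **hidden factor** $e\in[m]$ and a permutation $\theta$ of $[q]$, uniformly and independently. The examples $(x_t,y_t)$ are then independent. The input $x_t$ is uniform in $[q]^m$, and its label is $y_t=\theta^{-1}(x_{t,e})$. This is the setting $D_{\rm rnd}$ of Fu et al.'s Proposition 3.3. In $D_{\rm fix}$, the map $\theta$ is known in advance.

We also allow a noise rate $\eta\in[0,1)$: each label is replaced by a uniform one with probability $\eta$. The original task has $\eta=0$. Equivalently, $y_t$ is uniform, $x_{t,e}$ equals $\theta(y_t)$ with probability $1-\eta$ and is uniform otherwise, and all other coordinates are uniform.

### 2.2 Model

**Definition 2.1.** *(Learner with $S$ bits) The learner has at most $2^S$ states and a fixed initial state $M_0$. It computes $M_t$ from $(t,M_{t-1},x_t,y_t)$ by an arbitrary randomized rule. Its output is computed from $M_L$ and, when predicting, the query $x_{L+1}$.*

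The learner sees the factor values themselves, so its in-weights component is perfect. An image is a function of these values, and hence our lower bound also holds for image inputs.

### 2.3 Exploration Framework

The **factor score** is the probability of outputting $e$. It corresponds to the in-context component score of Fu et al., with an arbitrary probe. The **accuracy** is the probability of outputting $y_{L+1}$. Their in-context learning score is the accuracy minus $1/q$.

We write $L_{\rm factor}(S)$ and $L_{\rm pred}(S)$ for the shortest contexts at which some learner with $S$ bits reaches factor score $3/4$ and accuracy $3/4$, respectively.

### 2.4 Comparison with Other Memory Bounds

Table 1: The closest tradeoffs, in our notation and at constant signal strength.

| | Diakonikolas et al. (2019) | Garg et al. (2026) | Ours |
|---|---|---|---|
| Hidden object | A bias on $q$ symbols | One of $m$ blocks, with a parameter | One of $m$ factors, with a map on $q$ symbols |
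| Bound on $SL$ | $\Omega(q)$ | $\Omega(m)$ | $\tilde\Omega(mq)$ |
| Passes | One | Any constant | One |

**Comparison with bounds for one stream.** Diakonikolas et al. (2019) study uniformity testing, and Jaeger & Tessaro (2019) and Dinur (2020) study collision detection. We borrow from this line the idea that $S$ bits say only about $S/q$ about a random entry of a table. Applied directly, it gives no factor $m$, because it allows the whole state to describe the correct factor.

**Comparison with bounds for many streams.** Shamir (2014), Dagan & Shamir (2018) and Garg et al. (2026) show that memory is divided among candidates. Table 1 gives the general theorem of Garg et al. when every sample is planted. The latter two works allow several passes, where our bound is false (Section 3.3).

**Comparison with Brown et al. (2022).** Their bounds also multiply a dimension by a number of classes. In their task each class has its own hidden coordinates, so the learner faces many separate searches. Here all classes share one search, and any repeated label advances it.

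## 3 RESULTS

Section 3.1 gives the lower bound and Section 3.2 the matching learner. Section 3.3 examines which features of the task cause the cost.

### 3.1 How small can the state be?

**Key points** A perfect in-weights component leaves a search problem whose cost, in **state size times context length**, is at least $mq$ up to logarithms.

**Proposition 3.1.** *Let $K=\min\{1/\eta,\Lambda^8\}$, with $K=\Lambda^8$ when $\eta=0$. Every learner with $S$ bits and $L$ examples satisfies*

$$
\text{factor score}\le\frac1m+c\sqrt{\frac{KSL}{mq}},\qquad
\text{accuracy}\le\frac1q+c\sqrt{\frac{KSL}{mq}}.
$$

**Proof Sketch** The full proof is in Appendix B. It has three steps.

**1. Plant every factor.** Give each factor its own permutation. These are independent, so the state holds at most $S$ bits about all of them together. It therefore holds $O(S/q)$ bits about their values at the next label.

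**2. Repair the example.** Alter these values so that they are exactly uniform given the state. Conditional on any one permutation, the repaired run resembles the true task for that factor. Averaged over the permutation, it is a run on pure noise. Label noise provides the room for this repair.

**3. Remove the noise.** Without noise, we make room by secretly giving up some factors for a whole interval. The learner might discover which ones. A recursion on intervals controls this leakage, at the price of the logarithms.

**Consequence for linear attention.** A causal head with identity activation, as used by Fu et al., sees the past only through the running sum of its key–value outer products (Katharopoulos et al., 2020). Suppose these sums have $n_{\rm state}$ entries over all heads and layers, each stored with $b$ bits. Then beating chance by a constant requires

$$b\,n_{\rm state}\,L=\Omega(mq/\Lambda^8).$$

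This holds for any depth, MLPs, embeddings and position encodings. The proposition also covers softmax attention when the entire cache has at most $S$ bits.

### 3.2 Can the bound be attained?

**Key points** Pattern matching is nearly optimal if it stores **one bit per factor value** and drops wrong factors early.

**Proposition 3.2.** *Let $\eta\le1/10$ and $S\ge c_0\Lambda$. Some learner with $S$ bits has factor score at least $0.95$ with*

$$L=O\big((m+\Lambda^2)q/S+\sqrt q\log m\big).$$

*If $S\ge c_0(\Lambda+q\log q)$, then $O(q)$ further examples give accuracy at least $0.8$.*

**Proof Sketch** Store a few labels, with one bit for each active factor of each stored example. When a stored label returns, compare the bits. Wrong factors survive only a constant number of comparisons on average, so new factors can enter continually. See Appendix C.

**Corollary 3.3.** *For $\eta\le1/10$, under the respective conditions on $S$ in Proposition 3.2,*

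$$L_{\rm factor}(S)=\tilde\Theta\big(\sqrt q+mq/S\big),\qquad L_{\rm pred}(S)=\tilde\Theta\big(q+mq/S\big).$$

*Suppose also that $\eta>0$ is fixed and $\min(m,q)\ge\Lambda^2$. Then $L_{\rm pred}(S)=\Theta(q+mq/S)$, and $L_{\rm factor}(S)=\Theta(mq/S)$ whenever $S\le m\sqrt q/\log m$.*

**The fastest learner can barely compress its context.** With enough memory, $L=O(\sqrt q\log m)$ examples reveal the factor. At that length, Proposition 3.1 forces $S=\tilde\Omega(mL)$.

### 3.3 Where does the cost come from?

**Key points** The cost requires both **shuffled labels** and **a single reading**.

Take $m=q=n$ large, $\eta=0$, and $S$ a sufficiently large constant times $n\log n$. Consider finding the factor.

- **In $D_{\rm fix}$, two examples suffice.** A wrong factor fits both with probability $n^{-2}$.
- **In $D_{\rm rnd}$ with two passes, $O(\sqrt n)$ examples suffice.** The first pass stores the labels. By the birthday bound, it finds two disjoint pairs with equal labels with probability $0.9$. The second pass stores those four inputs. A wrong factor agrees on both pairs with probability $n^{-2}$.
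- **In $D_{\rm rnd}$ with one pass, the optimal length is $\tilde\Theta(n)$**, by Corollary 3.3.

## 4 LIMITATION

Without noise, our bounds differ by logarithmic factors, and we have not optimized the exponent $8$. The matching learner is a general recurrent machine. We do not claim that linear attention implements it or that training finds it. The bounds concern growing $m$ and $q$, so they do not explain the LSTM training failures that Fu et al. observe with six factors.

## 5 CONCLUSION

On the hidden factor task, a perfect representation does not make one-pass in-context learning cheap. State and context can be exchanged, but their product must be at least $mq$ up to logarithms. A simple form of pattern matching attains this rate in the ranges of Corollary 3.3.

## A OTHER RELATED WORK

**One-pass learning.** Arora et al. (2024b) show that rereading a prompt helps recurrent models with recall. Pensia et al. prove one-pass bounds for non-Gaussian component analysis using truncated branching programs, a different method from ours.

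**Sources of the tools.** The divergence in Lemma B.1 belongs to the family of Dupuis & Mao (2022). Repairing coordinates one at a time follows the coupling of Marton (1986). Reducing correlations by revealing random coordinates is the pinning idea of Montanari (2008) and Raghavendra & Tan (2012). To our knowledge, their combination in Lemma B.3 and the recursion in Lemma B.5 are new.

## B PROOF OF PROPOSITION 3.1

Information is measured in nats, so a state has entropy at most $S$. We write $\mathrm{KL}(Z\mid W\,\|\,\nu)$ for the expected divergence of $\mathrm{law}(Z\mid W)$ from $\nu$. By convexity, it cannot decrease when we condition on more. We also use

$$I(Z;H\mid W)\le\mathrm{KL}(Z\mid H,W\,\|\,\nu_W),$$

which holds for any reference law $\nu_W$ depending only on $W$. A *$\delta$-set* $A\subseteq[m]$ contains each index independently with probability $\delta$, independently of everything else. Its complement is $\bar A$.

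Let $Q$ be the law of the final state when inputs and labels are independent and uniform. Let $P_{j,\theta}$ be its law for hidden factor $j$ and map $\theta$, and let $P_j=\mathbb E_\theta P_{j,\theta}$.

### B.1 Two inequalities

For laws on a finite set, define

$$\Delta(R,P)=\max_{0\le f\le1}\big\{\mathbb E_Rf-\ln\mathbb E_P\exp(f)\big\}.$$

**Lemma B.1.**

1. *$\Delta$ is jointly convex, and $\mathrm{TV}^2/2\le\Delta\le\min(\mathrm{KL},\mathrm{TV})$.*
2. *$\Delta(R_{UW},P_{UW})\le\Delta(R_U,P_U)+\mathbb E_{U\sim R}\,\Delta(R_{W|U},P_{W|U})$. Applying a common kernel does not increase $\Delta$.*
3. *For $0<\epsilon\le1/24$, $\ \Delta(R',P)\le(1+26\epsilon)\Delta(R,P)+(2/\epsilon)\Delta(R',R)$.*
4. *$\Delta(R,P)\le52\,\Delta(P,R)$.*

*Proof.* The objective is jointly convex for each $f$. The upper bounds in (1) follow from the variational formula for KL and from Jensen's inequality. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$, testing with $tg$ gives

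$$\mathbb E_Rg\le\mathbb E_Pg+t\operatorname{Var}_Pg+\Delta(R,P)/t\qquad(0\le g\le1,\ 0<t\le1).\tag{1}$$

An optimal indicator $g$ and $t=\mathrm{TV}$ give the lower bound in part 1.

For part 2, put $g(u)=\ln\mathbb E_P[\exp f\mid U=u]\in[0,1]$. Bound $\mathbb E_R[f\mid U]$ by $g(U)+\Delta(R_{W|U},P_{W|U})$, and use $g$ as a test for the marginals. Data processing follows by taking equal kernels and dropping $U$.

For part 3, let $f$ attain $a=\Delta(R',P)$, and let $F(t)$ be the objective at $tf$. Optimality gives $F'(1)\ge0$. Also, $-F''(t)$ is the variance of $f$ under a tilt of $P$ with density at least $1/3$. Hence

$$a=F'(1)-\int_0^1tF''(t)\,dt\ge\tfrac16\operatorname{Var}_Pf.$$

Equation (1) with $g=(f-\mathbb E_Pf)^2$ and $t=1$ gives $\operatorname{Var}_Rf\le12a+\Delta(R,P)$. Applying (1) to $(R',R)$ with $g=f$ and $t=\epsilon$ yields

$$a\le\Delta(R,P)+\epsilon\big(12a+\Delta(R,P)\big)+\Delta(R',R)/\epsilon,$$

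which rearranges to part 3.

For part 4, take $R'=R$, so that $\operatorname{Var}_Rf\le13a$. Equation (1) for $(P,R)$, with $g=1-f$ and $t=1/26$, gives $a\le\mathbb E_Rf-\mathbb E_Pf\le a/2+26\Delta(P,R)$. □

**Lemma B.2.** *Let $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$ be permutations with any joint law $\mu$. Let $B$ be the set of labels in $\ell\le q/2$ independent uniform draws, independent of $\boldsymbol\theta$. For every $A\subseteq[m]$,*

$$\mathbb E_B\,\mathrm{KL}\big(\theta_{\bar A}|_B\ \big|\ \theta_A\,\big\|\,\mathrm{unif}\big)\le\frac{4\ell}q\,\mathrm{KL}(\mu\,\|\,\mathrm{unif}).$$

*Here a uniform restriction is a uniform injection from $B$ to $[q]$.*

*Proof.* Carlen, Lieb & Loss (2006) prove that, for a uniform permutation and nonnegative functions $f_b$,

$$\mathbb E\prod_bf_b(\theta(b))\le\prod_b\Big(\frac1q\sum_af_b(a)^2\Big)^{1/2}.$$

First let $m=1$, and let $\mu_b$ be the law of $\theta(b)$. Taking $f_b=\sqrt{q\mu_b}$, the variational formula for KL gives $\sum_b\mathrm{KL}(\mu_b\|\mathrm{unif})\le2\,\mathrm{KL}(\mu\|\mathrm{unif})$.

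Enlarge $B$ to a uniform $\ell$-set and reveal its entries in random order. At each step, the remainder is a bijection on at least $q/2$ points, with expected divergence at most $\mathrm{KL}(\mu\|\mathrm{unif})$. So each entry contributes at most $4/q$ times this amount.

For general $m$, apply the chain rule over $i\in\bar A$. Condition further on the whole of each earlier permutation, use the case $m=1$, and sum. □

### B.2 Repairing a random vector

For a law $\nu$, define a kernel $\Gamma_\tau(\cdot\mid z,C)$ as follows. If $C=1$, it draws from $\nu$. If $C=0$, it draws from $\nu$ with probability $\tau$ and otherwise returns $z$.

**Lemma B.3.** *Let $V=(V_1,\dots,V_m)$ be any finitely valued random vector, and let $Z_i$ be a function of $V_i$ with values in the support of $\nu$. Let $\epsilon\in(0,1)$ and $\delta,\tau\in(0,1/2]$. For a $\delta$-set $A$, put*

$$d=\mathbb E_A\,\mathrm{KL}(Z_{\bar A}\mid V_A\,\|\,\nu^{\bar A}).$$

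*Let $C_1,\dots,C_m$ be independent Bernoulli$(\epsilon)$ coins, independent of $V$. There is a randomized map $(V,C)\mapsto Z'$ such that:*

*(a) $Z'$ has law exactly $\nu^m$.*

*(b) $\sum_j\Pr(C_j=0,\ Z'_j\ne Z_j)\le6d/\epsilon$.*

*(c) $\sum_j\mathbb E\,\Delta\big(\mathrm{law}(Z'\mid V_j,C_j),\ \Gamma_0(\cdot\mid Z_j,C_j)\otimes\nu^{[m]\setminus j}\big)\le12d/\epsilon+8d/\delta$.*

*(d) Put $\gamma=(6/\epsilon)(1+\ln\frac1{\epsilon\tau})$. There are $\lambda_i\ge0$ with $\sum_i\lambda_i\le\gamma d+2m\tau$ such that, for all $J\subseteq[m]$,*

$$\mathrm{KL}\Big(Z'_J\ \Big|\ V,C\ \Big\|\ \bigotimes_{i\in J}\Gamma_\tau(\cdot\mid Z_i,C_i)\Big)\le\sum_{i\in J}\lambda_i.$$

*Proof.* **One coordinate.** Suppose $Z\sim\mu$, and put $h=\mathrm{KL}(\mu\|\nu)$. If $C=0$, keep $Z=z$ with probability $\min\{1,\nu(z)/((1-\epsilon)\mu(z))\}$ and otherwise reject it. The total rejection probability is $\alpha=\sum_z((1-\epsilon)\mu(z)-\nu(z))_+$. After a rejection, or if $C=1$, draw from

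$$\kappa=\frac{(\nu-(1-\epsilon)\mu)_+}{\epsilon+\alpha}.$$

Call this kernel $\Pi_\mu$. Its output has law $\nu$, and $\kappa\le\nu/\epsilon$.

Write $\beta=\mu/\nu-1$. Then $h=\mathbb E_\nu[(1+\beta)\ln(1+\beta)-\beta]\ge\frac13\mathbb E_\nu\min(\beta^2,|\beta|)$. It follows that

$$\alpha\le\mathbb E_\nu[\beta\mathbf 1_{\beta>\epsilon}]\le3h/\epsilon.$$

The density $\kappa/\nu$ is proportional to $g=(\epsilon-(1-\epsilon)\beta)_+$, which satisfies $\mathbb E_\nu g\ge\epsilon$ and $|g-\epsilon|\le\min(|\beta|,1)$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(\kappa\|\nu)\le3h/\epsilon^2$. Therefore, averaging over $(Z,C)$,

$$\mathbb E\,\Delta(\Pi_\mu,\Gamma_0)\le\alpha+\epsilon\,\mathrm{KL}(\kappa\|\nu)\le6h/\epsilon,\tag{2}$$

$$\mathbb E\,\mathrm{KL}(\Pi_\mu\|\Gamma_\tau)\le2\tau+\alpha\ln\tfrac1{\epsilon\tau}+\epsilon\,\mathrm{KL}(\kappa\|\nu)\le2\tau+\gamma h/2.\tag{3}$$

For (3), reveal in both kernels whether a redraw occurred, and use $-\ln(1-\tau)\le2\tau$.

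**All coordinates.** Draw $s$ uniformly from $[\delta/2,\delta]$, a uniform ordering $\sigma$ of $[m]$, and independent Bernoulli$(s)$ marks $a_1,\dots,a_m$. Let $O_t=V_{\sigma(t)}$ if $a_t=1$, and $O_t=Z_{\sigma(t)}$ otherwise. Put

$$F_t=(s,\sigma,a,O_1,\dots,O_{t-1}),\qquad\mu_t=\mathrm{law}(Z_{\sigma(t)}\mid F_t).$$

Produce $Z'_{\sigma(t)}$ with $\Pi_{\mu_t}$ and fresh randomness. Earlier outputs are functions of $F_t$ and of randomness independent of $V$. Given $F_t$, they therefore reveal nothing more about $V$. So each output has law $\nu$ given the earlier ones, proving (a).

Let $\phi_t(s)=\mathbb E[\mathrm{KL}(\mu_t\|\nu)\mid s]$ and $\Phi=\sum_t\phi_t$. These are nondecreasing polynomials in $s$. Since $\mu_t$ does not depend on $a_t$, the unmarked positions contribute $(1-\delta)\Phi(\delta)$ at $s=\delta$. Condition their terms on all marked $V_i$ and apply the chain rule. This bounds their contribution by $d$, so $\Phi(s)\le2d$ for $s\le\delta$.

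Part (b) now follows from the bound on $\alpha$. Given $(s,\sigma,a,V,C)$, the outputs are independent. So (d) follows from (3) and convexity, with $\lambda_i$ the expected divergence at coordinate $i$.

**Proof of (c).** Fix $j$. Condition on $(s,\sigma,a)$ and apply the chain rule of Lemma B.1 in the order $\sigma$. At position $t$, condition also on $F_t$. Convexity justifies both conditionings.

By (2), the position of $j$ itself contributes at most $12d/\epsilon$ after summing over $j$. At any other position, the kernel averaged over its coin sends $\mu_t$ to $\nu$. By data processing, the contribution is at most $I(Z_{\sigma(t)};V_j\mid F_t)$. It remains to sum, over $t'\ne t$,

$$\chi_{t,t'}(s)=I(Z_{\sigma(t)};V_{\sigma(t')}\mid F_t),$$

where $s$ is fixed and the ordering and marks are averaged.

For $t'<t$, this is $(1-s)$ times the increase in $\phi_t$ when $a_{t'}$ is changed from $0$ to $1$. Differentiating the product law of the marks gives $\sum_{t'<t}\chi_{t,t'}\le\phi_t'(s)$. Summing over $t$ and averaging over $s$ gives at most $2\Phi(\delta)/\delta\le4d/\delta$.

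For $t'>t$, the symmetry of $\sigma$ gives $\chi_{t,t'}=\chi_{t,t+1}$. Exchanging $\sigma(t)$ and $\sigma(t+1)$ also gives

$$\phi_{t+1}-\phi_t=I(Z_{\sigma(t+1)};O_t\mid F_t)\ge s\,\chi_{t,t+1}.$$

These terms therefore sum to at most $s^{-1}\sum_{t<m}(m-t)(\phi_{t+1}-\phi_t)\le\Phi(s)/s\le4d/\delta$. □

### B.3 Noisy labels

**Lemma B.4.** *If $\eta>0$, then $\sum_j\Delta(Q,P_j)\le112\,SL/(\eta q)$.*

*Proof.* Draw independent uniform $\theta_1,\dots,\theta_m$ and run the learner as follows. At time $t$, draw a uniform label $y_t$. Conditional on $(M_{t-1},y_t)$, apply Lemma B.3 with $V_i=\theta_i$, $Z_i=\theta_i(y_t)$, uniform $\nu$, $\epsilon=\eta$, $\delta=1/2$ and fresh coins. Feed $(Z',y_t)$ to the learner.

By (a), the example is uniform given $M_{t-1}$, so $M_L\sim Q$. Since $I(\boldsymbol\theta;M_{t-1})\le S$, Lemma B.2 bounds the average of $d$ by $4S/q$.

Averaged over $C_j$, the reference law in (c) is the true input law for $(j,\theta_j)$ given $y_t$. Thus (c), convexity and the chain rule show that

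$$\sum_j\mathbb E\,\Delta\big(\mathrm{law}(M_t\mid\theta_j),\ P_{j,\theta_j}\text{ at time }t\big)$$

grows by at most $(12/\eta+16)\,4S/q\le112S/(\eta q)$ per step. Averaging over $\theta_j$ by convexity finishes the proof. □

### B.4 Noiseless labels

Let $\eta=0$. Set $\epsilon=1/(24\Lambda)$ and $\tau=1/(mq)$, so that $\gamma=\Theta(\Lambda^2)$ in Lemma B.3. Set $\delta=\epsilon/\gamma$ and $\rho_r=4\cdot2^r/q$. Let $k$ be the largest nonnegative integer with $\gamma^2\rho_k\le\epsilon$, or $0$ if none exists. In either case, $k\le\Lambda$ and $\rho_k=\Omega(\Lambda^{-5})$.

A *level-$r$ hint* is $V_i=(\theta_i,N_i)$, where $\theta_i$ is a uniform permutation and $N_i$ consists of $2r$ Bernoulli$(\epsilon)$ coins. All these variables are independent, also across $i$. We call this law the *prior*. Factor $i$ is *live* if $N_i=0$. For $r\le k$, this has probability $p_r=(1-\epsilon)^{2r}\ge1/2$.

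Fix an interval of $2^r$ steps and a starting state. Write $Q^y$ and $P^y_{j,\theta}$ for the laws of the end state given the interval's labels $y$. A *simulator* is a randomized map $(y,V)\mapsto W$, with values in the state set, that has two properties:

- It uses each $\theta_i$ only at the labels in $y$.
- When $V$ has the prior law, $W\sim Q^y$ for every $y$.

For uniform $y$, uniform $\theta$ and a $\delta$-set $A$, its *error* and *leakage* are

$$\mathcal E=\sum_j\mathbb E_{y,\theta}\,\Delta\big(\mathrm{law}(W\mid y,V_j=(\theta,0)),\ P^y_{j,\theta}\big),\qquad
\Psi=\mathbb E_A\,I(N_{\bar A};W\mid y,V_A).$$

**Lemma B.5.** *For every $r\le k$, interval and starting state, there is a simulator with $\Psi=O(\Lambda^3\rho_rS)$ and $\mathcal E=O(\Lambda^8\rho_rS)$.*

*Proof.* At level $0$, feed the input $x_i=\theta_i(y)$. Both error and leakage are zero.

Suppose $r<k$, and let $\Psi_r,\mathcal E_r$ bound the level-$r$ simulators over all intervals and starting states. Write a level-$(r+1)$ hint as $\hat V_i=(\theta_i,\hat N_i)$ with $\hat N_i=(N_i,C_i,C'_i)$, and put $V_i=(\theta_i,N_i)$. Split the labels into halves $y^1,y^2$. Let $B$ be the set of labels in $y^2$.

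**Construction.**

1. Run the simulator for the first half on $(y^1,V)$, obtaining a state $U$.
2. Conditional on $(y^1,U)$, apply Lemma B.3 to $V$, with $Z_i=N_i$, its prior as $\nu$, and coins $C$. Call the result $N'$.
3. Put $G=(y^1,U,N,C,N')$. Conditional on $(G,y^2)$, apply Lemma B.3 to $\boldsymbol\theta$, with $Z_i=\theta_i|_B$, uniform $\nu$, and coins $C'$. Call the result $\theta'$.
4. Run the simulator for the second half from $U$, on $y^2$ and $V'_i=(\theta'_i,N'_i)$, obtaining $W$.

In steps 2 and 3, the conditional density relative to the prior depends on the permutations only at the labels of $y^1$. Hence the repair kernels use them only at labels of $y$. By (a), $V'$ has the prior law, restricted to $B$, given $(y,U)$. So $W\sim Q^y$, and we have a simulator.

**Cost of the repairs.** Let $d_1,d_2$ be the averages of $d$ in steps 2 and 3. Let $T_1,T_2$ be the corresponding averages of $\sum_i\lambda_i$. Then

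$$d_1\le\Psi_r,\qquad T_1\le\gamma d_1+2/q,\qquad T_2\le\gamma d_2+2/q.$$

The permutations are independent of $(y^1,N,C)$. Revealing $U$ gives at most $S$ information about them. Revealing $N'$ then gives at most $T_1$, by (d). Thus $I(\boldsymbol\theta;G)\le S+T_1$. Since $y^2$ is independent of $(G,\boldsymbol\theta)$, Lemma B.2 gives

$$d_2\le\rho_r(S+T_1)\le\rho_r(2S+\gamma\Psi_r).\tag{4}$$

**Leakage.** In this part, all quantities are conditioned on $y$ and averaged over a $\delta$-set $A$. The new leakage is at most

$$I(\hat N_{\bar A};U\mid\hat V_A)+I(\hat N_{\bar A};V'_A\mid U,\hat V_A)+I(\hat N_{\bar A};W\mid U,\hat V_A,V'_A).\tag{5}$$

The first term is at most $\Psi_r$, because step 1 does not use $C,C'$ or $y^2$.

For the second term, compare $V'_A$ with the two product kernels of (d) on $A$. These depend only on $\hat V_A$. By the chain rule and convexity, the term is at most the sum over $i\in A$ of the costs $\lambda_i$ from both repairs. Its average is at most $\delta(T_1+T_2)$.

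For the third term, put $H=(\hat N,\theta_A)$. Since $W$ is generated from $(U,V')$, the term is at most

$$I(H,N'_{\bar A};W\mid U,V'_A)\le I(N'_{\bar A};W\mid U,V'_A)+I(H;\theta'_{\bar A}\mid U,N',\theta'_A).$$

The first summand is at most $\Psi_r$. The second is at most

$$\mathrm{KL}(\theta'_{\bar A}\mid G,C',\theta_A,\theta'_A\,\|\,\mathrm{unif}).\tag{6}$$

To bound (6), condition on $(G,C',\theta_A)$. Compare the law of $(\theta_{\bar A}|_B,\theta')$ with a reference in which $\theta_{\bar A}|_B$ is uniform and each $\theta'_i$ is drawn independently from $\Gamma_\tau(\cdot\mid\theta_i|_B,C'_i)$. By the chain rule and (d), the average divergence is at most $d_2+T_2$. The kernel $\Gamma_\tau$ preserves $\nu$ for either value of the coin. So under the reference, $\theta'_{\bar A}$ is uniform and independent of $\theta'_A$. Hence (6) is at most $d_2+T_2$.

Combine these bounds with (4), using $\delta\gamma=\epsilon$, $\gamma^2\rho_r\le\epsilon$ and $2/q\le\rho_rS$:

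$$\Psi_{r+1}\le2\Psi_r+\delta T_1+d_2+2T_2\le(2+4\epsilon)\Psi_r+9\gamma\rho_rS.$$

Since $\rho_{r+1}=2\rho_r$ and $k\epsilon\le1$, this yields $\Psi_r=O(\Lambda\gamma\rho_rS)=O(\Lambda^3\rho_rS)$. In particular, $\gamma\Psi_r=O(S)$. So (4) gives $d_1+d_2=O(\Lambda^3\rho_rS)$.

**Error.** Fix $j$. Condition on $y$, on $\theta_j$, and on the event $\mathcal L_j=\{\hat N_j=0\}$. By the chain rule, the new error is at most

$$\mathcal E_r+\sum_j\mathbb E[\Delta(R'_j,P'_j)\mid\mathcal L_j].$$

Here $R'_j=\mathrm{law}(W\mid y,U,\theta_j,\mathcal L_j)$, and $P'_j$ is the true law for $(j,\theta_j)$ on the second half, started at $U$.

Let $R_j$ be the output law of the second simulator when $V'_j=(\theta_j|_B,0)$ and the other hints have the prior law. By data processing, $\Delta(R'_j,R_j)$ is at most the divergence between the two laws of $V'$. Apply the chain rule to $N'$ and then $\theta'$, conditioning further on $G$ in the second term. Each term is bounded by (c). Conditioning on $\mathcal L_j$ costs a factor of at most $2$, and $\delta\le\epsilon$. Thus

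$$\sum_j\mathbb E[\Delta(R'_j,R_j)\mid\mathcal L_j]\le40(d_1+d_2)/\delta.\tag{7}$$

Next, $\Delta(R_j,P'_j)$ is a function $g_j(U,y^2,\theta_j|_B)$ with values in $[0,1]$. Therefore

$$\mathbb E[g_j(U,y^2,\theta_j|_B)\mathbf 1_{\mathcal L_j}]\le\mathbb E[g_j(U,y^2,\theta'_j)\mathbf 1_{N'_j=0}]+\Pr\big(\mathcal L_j,\ V'_j\ne(\theta_j|_B,0)\big).$$

Because $V'$ has the prior law given $(y,U)$, the first terms sum to at most $p_r\mathcal E_r$. By (b), the second terms sum to at most $6(d_1+d_2)/\epsilon$. Divide by $p_{r+1}$, and combine with (7) through part 3 of Lemma B.1:

$$\mathcal E_{r+1}\le\Big(1+\frac{1+26\epsilon}{(1-\epsilon)^2}\Big)\mathcal E_r+O\Big(\frac{d_1+d_2}{\epsilon\delta}\Big)=(2+O(\epsilon))\mathcal E_r+O(\Lambda^7\rho_rS).$$

There are at most $\Lambda$ levels, so $\mathcal E_r=O(\Lambda^8\rho_rS)$. □

**Lemma B.6.** *If $\eta=0$, then $\sum_j\Delta(Q,P_j)=O(\Lambda^8SL/q)$.*

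*Proof.* By Lemma B.1, any three laws satisfy

$$\Delta(Q,P)=O\big(\mathrm{KL}(R\|Q)+\Delta(R,P)\big).\tag{8}$$

By adding idle steps, at most doubling $L$, we may assume that $L=2^r$ with $r\le k$, or that $L$ is a multiple of $2^k$.

**Short contexts.** Let $L=2^r$, and use one simulator for the whole context. Independence of the hints gives

$$\sum_{j\notin A}I(N_j;W\mid y)\le I(N_{\bar A};W\mid y,V_A).$$

Averaging over $A$ gives $\sum_jI(N_j;W\mid y)\le2\Psi_r$. Put $R^y_j=\mathrm{law}(W\mid y,N_j=0)$. Since $p_r\ge1/2$, we have $\sum_j\mathbb E\,\mathrm{KL}(R^y_j\|Q^y)\le4\Psi_r$. Convexity gives $\sum_j\mathbb E\,\Delta(R^y_j,\mathbb E_\theta P^y_{j,\theta})\le\mathcal E_r$. Apply (8) and average over $y$.

**Long contexts.** Consider a block of length $2^k$ with any starting state. Independence gives $\sum_jI(V_j;W\mid y)\le S$, and hence

$$\sum_j\mathbb E_{y,\theta}\,\mathrm{KL}\big(\mathrm{law}(W\mid y,V_j=(\theta,0))\,\|\,Q^y\big)\le2S.$$

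By (8) and $\rho_k=\Omega(\Lambda^{-5})$,

$$\sum_j\mathbb E_{y,\theta}\,\Delta(Q^y,P^y_{j,\theta})=O(S+\mathcal E_k)=O(\Lambda^8\rho_kS).$$

Now fix $(j,\theta)$ and apply the chain rule across blocks. It averages starting states under its first argument $Q$, which does not depend on $(j,\theta)$. So the block bounds add, and $\sum_j\mathbb E_\theta\Delta(Q,P_{j,\theta})=O(\Lambda^8SL/q)$. Convexity finishes the proof. □

### B.5 From divergence to scores

*Proof of Proposition 3.1.* A learner can add label noise itself without changing $Q$, so Lemma B.6 holds for every $\eta$. With Lemmas B.4 and B.1 and Cauchy–Schwarz, we obtain

$$\frac1m\sum_j\mathrm{TV}(Q,P_j)=O\Big(\sqrt{\frac{KSL}{mq}}\Big).$$

Under $Q$, the probability of outputting $j$ averages to at most $1/m$. This proves the bound on the factor score.

For accuracy, add one step whose state records whether the prediction equals $y_{L+1}$. Under $Q$, this event has probability $1/q$. Apply the same bound with $L+1\le2L$. □

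## C PROOFS OF PROPOSITION 3.2 AND COROLLARY 3.3

*Proof of Proposition 3.2.* Put

$$g=\min\{\lfloor\sqrt q\rfloor,\lfloor S/(c_0\Lambda)\rfloor\},\qquad n=\lfloor S/(c_0g)\rfloor\ge\Lambda.$$

Assign the bit $0$ to $\lfloor q/2\rfloor$ values and the bit $1$ to as many others. If one value remains, assign it a fresh fair bit at each use.

**Rounds.** Each round activates $n$ new factors, while any remain. The learner reads $g$ examples and stores their labels and the bits of their active factors. It then waits for a stored label to recur. For each active factor, it compares the new bit with that of the first stored example having this label.

Let $n_b$ count the stored copies of label $b$, and let $D$ be the number of distinct stored labels. Cauchy–Schwarz gives $\mathbb E[1/D]\le\mathbb E\sum_bn_b^2/g^2\le2/g$. So a round has expected length at most $g+2q/g\le3q/g$.

**Correctness.** Given $(e,\theta)$, the matches of wrong factors are fair coins, independent across factors and rounds. The true factor matches independently across rounds, with probability at least $\frac12+\frac12(0.9)^2\cdot\frac23>\frac34$.

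Drop a factor as soon as it has fewer than $5r/8-c_1$ matches after $r$ of its rounds. By Hoeffding's inequality and a union bound, a large constant $c_1$ makes the true factor survive forever with probability at least $0.99$. A wrong factor survives $r$ rounds with probability $O(\exp(-r/32))$.

Output the first factor to survive $R=O(\log m)$ rounds. Choose $R$ so that the probability of any wrong factor doing so is at most $0.01$. At most $\lceil m/n\rceil+R$ rounds are needed. By Markov's inequality, with probability $0.99$ they use

$$O\big((m/n+\log m)\,q/g\big)=O\big((m+\Lambda^2)q/S+\sqrt q\log m\big)$$

examples.

**Memory.** Between rounds, each introduced factor has a status: dropped, or its match count. For the analysis, let the process continue after an output. Fix $e$ and a round. Let $p(z)$ be the law of the wrong factors' status vector, and let $a(z)$ count the active ones. The statuses are independent, and at most $n$ factors have each age $r$. Hence

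$$\sum_z\sqrt{p(z)}\,2^{a(z)}\le\prod_{r\ge0}\Big(1+O\big(\sqrt{r+1}\,\exp(-r/64)\big)\Big)^n=2^{O(n)}.$$

List the vectors with $p(z)4^{-a(z)}\ge2^{-c_2n}$. There are at most $2^{c_2n}$ of them, each with $O(n)$ active factors. The remaining vectors have total probability at most $2^{O(n)-c_2n/2}$. Since $n\ge\Lambda$, a large $c_2$ makes the probability of ever leaving the list at most $0.01$.

The learner stores an index into the union of these lists, over all choices of $e$ and its status, and gives up if no index fits. With counters, this takes $O(n)$ bits. The stored examples take $O(g(n+\log q))=O(gn)$ bits. For large $c_0$, the total is at most $S$. The overall failure probability is at most $0.04$.

**Prediction.** After finding $e$, read $O(q)$ further examples. Keep the first $c_3$ labels seen for each value of this factor, and predict by plurality. This takes $O(q\log q+\Lambda)$ bits. For suitable constants, it recovers the query's noiseless label with probability at least $0.95$. The accuracy is therefore at least $1-0.04-0.05-0.1>0.8$. □

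*Proof of Corollary 3.3.* Given the two propositions, it remains to prove $L_{\rm factor}=\Omega(\sqrt q)$ and $L_{\rm pred}=\Omega(q)$. We may give the learner noiseless context labels.

If the labels are distinct, the hidden column is a sample without replacement. Two birthday bounds show that, for each $e$, the context is within total variation $L^2/q$ of pure noise. So the factor score is at most $1/m+L^2/q$.

For prediction, reveal $e$. If $v<q$ of its values have appeared, the probability of guessing the noiseless query label is at most $v/q+(1-v/q)/(q-v)=(v+1)/q$. So the accuracy is at most $(L+1)/q$. □
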